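\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newcommand\B{\mathbf{B}}
\newcommand\M{\mathbf{M}}
\newcommand\Id{\mathrm{Id}}
\newcommand\PA{\mathrm{P}_{A}}
\newcommand\Ptrain{\mathbb{P}_{\text{train}}}
\newcommand\Etrain{\mathbb{E}_{\text{train}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Anchor regression: robustness without the reduced form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Rothenh\"ausler, Meinshausen, B\"uhlmann and Peters that identifies the anchor regression loss with a worst-case risk over shift interventions. Its usual proof solves the structural equations, computes both sides in terms of the model parameters, and maximizes a quadratic form over an ellipsoid. We give a proof without these computations. Each allowed shift is a bounded linear functional on the span of the anchors, and one linear map, applied to both sides of the training equation, turns it into the shifted equation. The theorem is then the Cauchy--Schwarz inequality. The argument covers deterministic and random shifts, cycles, hidden variables and collinear anchors, and it exhibits the worst-case intervention.
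\end{abstract}

\section{Introduction}

A prediction rule is often used on data whose distribution differs from the one on which it was fitted. Anchor regression \citep{rothenhausler2021} guards against this with the help of exogenous variables, the anchors, whose variation in the training data indicates the directions in which the system may move.

\subsection{Distributionally robust prediction}

Let $Y$ be a response, $X$ a vector of covariates and $A$ a vector of anchors. Write $\langle f,g\rangle=\Etrain[fg]$ for the inner product of square-integrable random variables, $\|\cdot\|$ for its norm, and $\PA$ for the orthogonal projection onto the linear span $\mathcal S$ of the components of $A$. For $\gamma\ge0$, anchor regression minimizes over $b$ the loss
\begin{equation}\label{eq:loss}
\|R-\PA R\|^2+\gamma\|\PA R\|^2,\qquad R:=Y-X^\intercal b.
\end{equation}
The main theorem of \citet[Theorem~1]{rothenhausler2021} states that, in a linear structural causal model, \eqref{eq:loss} is the largest mean squared error of $b$ over a set $C^\gamma$ of shift interventions.

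\subsection{Our contribution}

We prove this theorem from one observation. For a linear functional $K$ on $\mathcal S$, consider the map
\begin{equation}\label{eq:T}
T:=\Id-\PA+K\PA,
\end{equation}
which replaces the part of a variable that is explained by the anchors with a constant. It sends the solution of the training equation to the solution of a shifted equation, and the shifts in $C^\gamma$ are those produced by functionals of norm at most $\sqrt\gamma$. The shifted residual is therefore $(R-\PA R)+K(\PA R)$, in which both terms of \eqref{eq:loss} are already visible.

The original proof is short, so the gain lies in the number of ingredients more than in the number of lines. Three of its steps are no longer needed.
\begin{enumerate}
\item \emph{The reduced form.} The original proof expresses the residual through a vector $w$, assembled from $b$ and from blocks of the inverse of the structural matrix. We never solve the system.
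\item \emph{The return to observable quantities.} Having computed the worst-case risk in terms of $w$, it evaluates conditional expectations given $A$, identifies them with projections, and matches the resulting terms with those of \eqref{eq:loss}. Our residual is written in terms of $\PA R$ from the start, so nothing has to be matched.
\item \emph{The ellipsoid.} It uses the identity $\sup\{(w^\intercal v)^2: vv^\intercal\preceq\Sigma\}=w^\intercal\Sigma w$ for a possibly singular matrix $\Sigma$. This standard fact is not proved there, and it needs an argument, since $vv^\intercal=\Sigma$ is impossible when $\Sigma$ has rank two or more. We maximize over a ball and write down the maximizer.
\end{enumerate}
In their place we use the map \eqref{eq:T} and a restatement of the definition of $C^\gamma$. The complete proof is in Section~\ref{sec:proof}. It relies only on orthogonal projection and the Cauchy--Schwarz inequality.

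\subsection{Related work}

The closest work is \citet{rothenhausler2021}, to whom Theorems~\ref{thm:main} and~\ref{thm:random} below are due. They note that a shift in $C^\gamma$ can be viewed as a point intervention on $A$. In their Section~4.1 they also transform the data by the sample version of $\Id-\PA+\sqrt\gamma\,\PA$ in order to compute the estimator, and they interpret the output as perturbed data. The map \eqref{eq:T} is modelled on that transformation. What we add is to replace the scalar $\sqrt\gamma$ by a variable $K$, so that the transformation produces every allowed shift and can serve as the proof. The original transformation has also been used in kernel models \citep{shi2022} and for data augmentation \citep{schneider2023}.

Later derivations and extensions work with the reduced form; see \citet{kania2022}, \citet[Appendix~L.8]{shen2023} and \citet{durand2024}. \citet{jakobsen2022} treat $K$-class estimators under random interventions on the anchors. \citet[Section~4]{oberst2021} express the risk under a prescribed intervention on $A$ through the regression of the residual on $A$, and our equation~\eqref{eq:risk} is a version of their formula. \citet[Theorem~1]{londschien2026} shows that the noise and the anchors need only be uncorrelated. We adopt this weaker hypothesis.

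Finally, the passage from an inequality between positive semidefinite matrices to a bounded linear map is an elementary case of the factorization lemma of \citet{douglas1966}. We include its one-sentence argument.

\section{Population anchor regression}

We fix the model, illustrate the map $T$ on an example, and state the results. Proofs are given in the Appendix.

\subsection{A linear structural causal model}\label{sec:model}

Let $X\in\mathbb R^d$, $Y\in\mathbb R$ and $A\in\mathbb R^q$ be observed, let $H\in\mathbb R^r$ be hidden, and stack $X,Y,H$ into a column vector $Z$ of length $m=d+1+r$. Under $\Ptrain$,
\begin{equation}\label{eq:train}
Z=\B Z+\varepsilon+\M A,
\end{equation}
where $\B\in\mathbb R^{m\times m}$ and $\M\in\mathbb R^{m\times q}$ are constant and $\Id-\B$ is invertible. The vectors $\varepsilon$ and $A$ are square integrable, with
\begin{equation}\label{eq:moments}
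\Etrain[\varepsilon]=0,\qquad \Etrain[\varepsilon A^\intercal]=0.
\end{equation}
These conditions hold in the setting of \citet{rothenhausler2021}, where the noise is centered and independent of the anchors; see Section~\ref{sec:centering} on centering. The system may be cyclic, the anchors may act on every variable, and $\Etrain[AA^\intercal]$ may be singular.

For a shift $v\in\mathbb R^m$, let $\mathbb P_v$ be the law of the unique solution of
\begin{equation}\label{eq:shift}
Z=\B Z+\varepsilon+v,
\end{equation}
and let $\mathbb E_v$ be the corresponding expectation. Outside $\mathbb E_v$, the symbols $Z$, $X$, $Y$ and $R$ will always denote the training variables. Linear maps on random variables act on random vectors component by component. In particular, they commute with multiplication by a constant matrix.

\subsection{Transforming the equations: an example}

Example~2 of \citet{rothenhausler2021} has a Rademacher anchor $A$ and
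\[
X=A+H+\varepsilon_X,\qquad Y=X+2H+\varepsilon_Y,
\]
where $H,\varepsilon_X,\varepsilon_Y$ are standard normal, independent of each other and of $A$. Here $\PA X=\PA Y=A$ and $\PA H=0$. A functional on $\mathcal S$ is determined by the number $t=K(A)$ and has norm $|t|$. We get $TX=X-A+t$, $TY=Y-A+t$ and $TH=H$, so that
\[
TX=t+H+\varepsilon_X,\qquad TY=TX+2H+\varepsilon_Y.
\]
These are the equations for the shift $v=(t,0,0)^\intercal$. Their residual is the centered variable $R-\PA R$ plus the constant $(1-b)t$. Over $|t|\le\sqrt\gamma$, the square of this constant has maximum $\gamma(1-b)^2=\gamma\|\PA R\|^2$, which is the anchor penalty.

\subsection{Worst-case risk under perturbations}

For symmetric matrices, $U\preceq V$ means that $u^\intercal Uu\le u^\intercal Vu$ for all $u$. The set of allowed shifts is
\[
C^\gamma:=\{v\in\mathbb R^m:\ vv^\intercal\preceq\gamma\,\M\,\Etrain[AA^\intercal]\,\M^\intercal\}.
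\]

\begin{theorem}[\citealp{rothenhausler2021}]\label{thm:main}
In the model of Section~\ref{sec:model}, for every $b\in\mathbb R^d$ and $\gamma\ge0$,
\[
\Etrain[((\Id-\PA)(Y-X^\intercal b))^2]+\gamma\,\Etrain[(\PA(Y-X^\intercal b))^2]
=\max_{v\in C^\gamma}\mathbb E_v[(Y-X^\intercal b)^2].
\]
\end{theorem}

Allowing random shifts does not change the maximum; see Section~\ref{sec:random}. The proof also shows where the maximum is attained.

\begin{proposition}\label{prop:worst}
In the setting of Theorem~\ref{thm:main}, suppose that $\PA R\ne0$. Then the maximizers are exactly $v=\pm\M a^*$, where
\[
a^*:=\sqrt\gamma\;\frac{\Etrain[AR]}{\|\PA R\|}.
\]
If $\PA R=0$, the residual has its training distribution under every $\mathbb P_v$ with $v\in C^\gamma$.
\end{proposition}

Thus a most harmful intervention sets the anchors to a multiple of $\Etrain[AR]$. The value $a^*$ can be computed from the training distribution without knowing $\B$ or $\M$.

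\section{Discussion and outlook}

The proof separates the roles of the assumptions. Linearity lets $T$ pass through the structural equations, exogeneity makes $T$ leave the noise unchanged, and invertibility of $\Id-\B$ identifies $TZ$ as the shifted solution. The squared loss and the linear form of the predictor enter only afterwards. The risk of any predictor $g$ under any nonnegative loss $\ell$, at the shift $v=K(\M A)$, is therefore $\Etrain[\ell(TY,g(TX))]$. This may be a convenient starting point for other losses, although the maximum over $K$ need not then have a closed form. The argument does not extend to nonlinear structural equations, with which $T$ does not commute in general.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
By definition, $v\in C^\gamma$ means that
\begin{equation}\label{eq:bound}
|u^\intercal v|\le\sqrt\gamma\,\|u^\intercal\M A\|\qquad\text{for all }u\in\mathbb R^m.
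\end{equation}
This holds if $v=K(\M A)$ for a linear functional $K$ on $\mathcal S$ of norm at most $\sqrt\gamma$. Conversely, every $v\in C^\gamma$ has this form: by \eqref{eq:bound} the functional $u^\intercal\M A\mapsto u^\intercal v$ is well defined and has norm at most $\sqrt\gamma$, and we extend it by zero on the orthogonal complement of its domain.

For any such $K$, the map $T=\Id-\PA+K\PA$ sends $\M A$ to $v$, and it fixes $\varepsilon$ because $\PA\varepsilon=0$. Applying it to \eqref{eq:train} gives
\begin{equation}\label{eq:transport}
TZ=\B\,TZ+\varepsilon+v,
\end{equation}
so $TZ$ has law $\mathbb P_v$. Taking expectations in the case $K=0$ shows that $Z-\PA Z$ is centered. Hence $TR$ is the centered variable $R-\PA R$ plus the constant $K(\PA R)$, and
\begin{equation}\label{eq:risk}
\mathbb E_v[(Y-X^\intercal b)^2]=\|TR\|^2=\|R-\PA R\|^2+|K(\PA R)|^2.
\end{equation}
The last term is at most $\gamma\|\PA R\|^2$. Equality is automatic if $\PA R=0$. Otherwise it holds for $K=\sqrt\gamma\,\langle\,\cdot\,,\PA R\rangle/\|\PA R\|$, which has norm $\sqrt\gamma$ by Cauchy--Schwarz.
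\end{proof}

\subsection{Theorem~\ref{thm:main} for random shifts}\label{sec:random}

Now let $v$ in \eqref{eq:shift} be a square-integrable random vector independent of $\varepsilon$. It may depend on $A$. We place it on the training probability space, which we enlarge if necessary.

\begin{theorem}[\citealp{rothenhausler2021}]\label{thm:random}
Theorem~\ref{thm:main} remains true when the maximum is taken over all such $v$ with $\mathbb E[vv^\intercal]\preceq\gamma\,\M\,\Etrain[AA^\intercal]\,\M^\intercal$.
\end{theorem}

\begin{proof}
The constraint is \eqref{eq:bound} with $\|u^\intercal v\|$ on the left. The same construction gives a linear map $K$ of norm at most $\sqrt\gamma$, now from $\mathcal S$ to the span of the components of $v$, with $K(\M A)=v$. Equation~\eqref{eq:transport} is unchanged. Its case $K=0$ shows that $R-\PA R$ is a linear combination of the components of $\varepsilon$, and hence orthogonal to $K(\PA R)$. The risk is thus $\|R-\PA R\|^2+\|K(\PA R)\|^2$, which is at most \eqref{eq:loss}. A deterministic shift attains this bound by Theorem~\ref{thm:main}.
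\end{proof}

\subsection{Proof of Proposition~\ref{prop:worst}}

\begin{proof}
Write $K=\langle\,\cdot\,,g\rangle$ with $g\in\mathcal S$ and $\|g\|\le\sqrt\gamma$. If $\PA R\neq0$, the equality case of Cauchy--Schwarz shows that \eqref{eq:risk} is maximal exactly for $g=\pm\sqrt\gamma\,\PA R/\|\PA R\|$. Since $\Etrain[A\,\PA R]=\Etrain[AR]$, the corresponding shifts are $K(\M A)=\M\,\Etrain[Ag]=\pm\M a^*$. If $\PA R=0$, then $TR=R$ for every $K$.
\end{proof}

\subsection{The centering assumption}\label{sec:centering}

The condition $\Etrain[\varepsilon]=0$ in \eqref{eq:moments} is not an added restriction. \citet{rothenhausler2021} center all variables in their Section~1.2 and use this condition explicitly in their proof, although their Section~2.1 repeats the convention only for $X$ and $Y$.

Centering only $X$ and $Y$ would not suffice. Let $Y=A+\varepsilon_Y$, with $A$ uniform on $\{0,2\}$ and $\varepsilon_Y\sim\mathcal N(-1,1)$ independent of $A$, and let $X$ be independent centered noise. For $b=0$ and $\gamma=1$ the loss \eqref{eq:loss} equals $2$, whereas the allowed shift $v_Y=-\sqrt2$ has risk $1+(1+\sqrt2)^2$.

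\end{document}
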